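\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\nF}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large\bf An Additive $T^{-2}$ Law for Banded and Sparse Matrix Autoregressions\\
under Unknown Cross-Sectional Dependence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
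\noindent{\it Abstract:}
The shocks that drive a matrix time series are often strongly correlated across entries, and their covariance matrix is too large to estimate. We determine what this costs in a bilinear autoregression for $p_1\times p_2$ matrices observed over $T$ periods. We assume that the coefficient matrices have largest and root-mean-square singular values of constant order, and that the series has bounded average second moment. The innovations are martingale differences that contain a Gaussian white-noise component. Their conditional covariance is dominated by a fixed matrix that has a bounded diagonal and is otherwise arbitrary. Let $T$ exceed a constant multiple of the aspect ratio times $\log(p_1p_2T)$. For all bandwidths $k_1,k_2\ge1$, up to and including the unrestricted model, we prove that the minimax rate for the normalized squared Frobenius error of the transition matrix is
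\[
\frac{k_1}{p_2T}+\frac{k_2}{p_1T}+\frac1{T^2}.
\]
The first two terms are the rate for independent entries. Unknown dependence therefore costs one additive term, whatever the number of parameters. With sub-Gaussian tails, bounded absolute row sums, and sparsity limited by roughly $T^{1/3}$ and by the square roots of the dimensions, we prove the same law for sparse coefficients. We also find the optimal signal strength for recovering supports and bandwidths in that regime. The estimators use instruments, built one period at a time, that imitate the unobserved white noise. For narrow bands and for support recovery they reduce to convex programs of polynomial size. In the other cases we do not claim an efficient algorithm.

\medskip
\noindent{\it Key words and phrases:}
Band, Cross-Sectional Dependence, Instrumental Variables, Matrix Time Series, Minimax Rate, Sparsity
\end{quotation}

\section{Introduction}

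Gridded environmental measurements, and tables of economic indicators by country, arrive as a sequence of matrices. The matrix autoregressive (MAR) model of Chen, Xiao and Yang (2021) describes such a sequence with one coefficient matrix for the rows and one for the columns. Its statistical appeal lies in pooling. Each row coefficient enters $p_2$ equations in every period, so one hopes to estimate it as if from $p_2T$ observations. In these applications, however, a weather system or a recession moves many entries at once. The equations are then far from independent, and pooled least squares may gain almost nothing, as is well known for panels (Phillips and Sul, 2003). Generalized least squares would require a covariance matrix of order $p_1p_2$, which is usually much larger than $T$.

Several high-dimensional versions of the model have been studied. Hsu, Huang and Tsay (2021) used banded coefficients for spatio-temporal data. Jiang, Shen, Li and Gao (2024), the starting point of this paper, proposed banded and Lasso versions of iterated least squares. With $p=\max(p_1,p_2)$, they require $pp_1p_2/T\to0$ for estimation and $p^5/T\to0$ for bandwidth selection. Their condition on the innovations leaves the correlation between entries free, while their information criterion takes $p_2T$ and $p_1T$ as sample sizes. Xu, Sarkar, Khare and Michailidis (2026) obtained sharper rates for regularized least squares. They assume Gaussian innovations with a separable covariance, and a process covariance with bounded spectral norm. Dou, He, Tiwari and Yao (2025) treated models with contemporaneous effects by Yule--Walker methods. In panel regression, strong dependence is usually handled by assuming a small number of factors (Pesaran, 2006; Bai, 2009).

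This paper asks whether the sample sizes $p_2T$ and $p_1T$ can be attained with no factor structure, separability or spectral bound on the innovation covariance. Under the conditions of Section 3.1, they can, apart from an additive error $T^{-2}$ that no estimator avoids.

There are three contributions. First, we find the minimax rate for every pair of bandwidths. When $p_1\asymp p_2$, we need only $T\gtrsim\log p$, and the correlated part of the innovations needs only second moments. The extra term does not grow with the bandwidths. In particular, the unrestricted square model has the same minimax rate $1/T$ under arbitrary dependence as under independence. The estimator also adapts to the strength of the dependence. Second, for $s$-sparse rows with bounded $\ell_1$ norm, sub-Gaussian tails and $T\gtrsim s^3\log^3(pT)$ (again when $p_1\asymp p_2$), we prove the corresponding bound and find the threshold for detecting a nonzero coefficient. Third, we prove matching lower bounds within stationary Gaussian models. The lower bound for the sparse rate assumes $s^2\le\min(p_1,p_2)$.

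The upper bounds rest on one construction. The white-noise component of the previous innovation would be an ideal instrument, but it cannot be recovered from the data. We encode the properties that make it useful in a nonnegative supermartingale, and choose each observable instrument to minimize that process. The minimizer does at least as well as the unobserved noise.

The construction borrows several ideas. Greedy minimization of an exponential potential goes back to Spencer (1977) and Raghavan (1988). Optimized debiasing weights appear in Javanmard and Montanari (2014), and sequential ones in Deshpande, Mackey, Syrgkanis and Taddy (2018). The closest idea in panel data is due to Armstrong, Weidner and Zeleneev (2023), who use weights of small spectral norm against weak factors. Their analysis needs strictly exogenous regressors and excludes lagged outcomes. Our uniform bounds use the Gaussian perturbation argument of Catoni and Giulini (2017).

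Section 2 describes the model and estimators, Section 3 states the results, and Section 4 concludes. The proofs are in the Supplementary Material that follows.

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The largest absolute entry is $\|\cdot\|_{\max}$, the largest absolute row sum is $\|\cdot\|_{\rm row}$, and $\ip{M}{M_1}=\tr(M'M_1)$. For a square matrix of order $n$, put $\nF M=n^{-1/2}\|M\|_F$. Lower-case $y_t,e_t,u_t,w_t$ are the vectorizations of $Y_t,E_t,U_t,W_t$. Throughout,
\[
N=p_1p_2,\qquad L=\log(NT),\qquad \omega=p_1/p_2+p_2/p_1 ,
\]
and $p_1,p_2$ exceed a sufficiently large absolute constant. Positive constants $c,C$ may change from line to line. They depend only on the bound $\kappa$ of Section 3.1 and, where one appears, on the error probability $\alpha$.

\section{Model and Methodology}

\subsection{Setting}

We observe $Y_0,\dots,Y_T\in\mathbb R^{p_1\times p_2}$ from the model
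\begin{equation}\label{model}
Y_t=\theta AY_{t-1}B'+E_t,\qquad \nF A=\nF B=1,\quad\theta>0 .
\end{equation}
Equivalently, $y_t=\Phi y_{t-1}+e_t$ with $\Phi=\theta B\otimes A$. The loss is $\nF{\wh\Phi-\Phi}^2=N^{-1}\|\wh\Phi-\Phi\|_F^2$. A matrix has bandwidth at most $k$ if its $(i,l)$ entry vanishes whenever $|i-l|>k$.

Both of our algorithms first find orthogonal matrices $O_1$ and $O_2$, of orders $p_1$ and $p_2$, that fix the scales of the factors. Given these, define
\[
A_*=\theta\,\frac{\ip{O_2}{B}}{p_2}A,\qquad
B_*=\theta\,\frac{\ip{O_1}{A}}{p_1}B,\qquad
\gamma=\frac{\ip{O_2\otimes O_1}{\Phi}}{N}.
\]
Then $\gamma=\ip{O_1}{A_*}/p_1=\ip{O_2}{B_*}/p_2$, and $\Phi=B_*\otimes A_*/\gamma$ when $\gamma\neq0$. The initial step only has to ensure that $\gamma\ge\gamma_0:=1/(4\kappa^3)$. In that case $A_*$ and $B_*$ are multiples of $A$ and $B$ by scalars whose absolute values lie in $[\gamma_0,\theta]$. With any pair of estimates $(\wh A,\wh B)$ we associate
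\begin{equation}\label{phi}
\wh\gamma=\max\{\ip{O_1}{\wh A}/p_1,\ \gamma_0\},\qquad \wh\Phi=\wh B\otimes\wh A/\wh\gamma .
\end{equation}

\subsection{Construction of the Instruments}

A \emph{fold} is a set of $\tau$ consecutive times in $\{2,\dots,T\}$. Sums over time run over the fold in use, and successive folds are separated by one unused time.

The construction takes a probability measure $\mu$ on $N\times N$ matrices. It also takes families $\cS_j$ of nonempty subsets of $\{1,\dots,p_j\}$, $j=1,2$. Unless stated otherwise, $\cS_j$ consists of all intervals. For matrices $U_t\in\mathbb R^{p_1\times p_2}$, let
\[
\psi_t(K)=u_t'Ky_{t-1}-\tr K-\|Ky_{t-1}\|_2^2-7\|K\|_F^2 ,
\]
and define the potential
\begin{align}\label{pot}
\Pi_t={}&\int\exp\Big\{\sum_{r\le t}\psi_r(K)\Big\}\mu(dK)\notag\\
&+\frac1N\sum_{i,j}\exp\Big\{\sum_{r\le t}\Big(\frac{U_{r,ij}^2}4-\frac12\Big)\Big\}
+\exp\Big\{\sum_{r\le t}\Big(\frac{\|U_r\|_2^2}8-p_1-p_2\Big)\Big\}\notag\\
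&+\sum_{S\in\cS_1}p_1^{-|S|}\int\exp\Big\{\sum_{r\le t}\Big(\frac{\|(U_rv)_S\|_2^2}4-\frac{|S|}2\Big)\Big\}dv\notag\\
&+\sum_{S\in\cS_2}p_2^{-|S|}\int\exp\Big\{\sum_{r\le t}\Big(\frac{\|(U_r'v)_S\|_2^2}4-\frac{|S|}2\Big)\Big\}dv .
\end{align}
Here $dv$ is the uniform probability on the unit sphere of the appropriate dimension.

The \emph{instrument} $U_t$ is the minimizer of $\Pi_t$, with the earlier instruments held fixed. As a function of $U_t$, the potential is finite, strictly convex and coercive. So $U_t$ is well defined, and it does not use $Y_t$. The first term makes the sample cross-moment of $u_t$ and $y_{t-1}$ behave like the identity. The other terms keep the instruments small and stop them from returning to the same directions.

Given current estimates, let $R_t=Y_t-\wh AY_{t-1}\wh B'/\wh\gamma$. Both algorithms use the update
\begin{equation}\label{update}
\wt A=\frac{\ip{O_2}{\wh B}}{p_2\wh\gamma}\wh A+\frac1{p_2\tau}\sum_tR_tO_2U_t',\qquad
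\wt B=\frac{\ip{O_1}{\wh A}}{p_1\wh\gamma}\wh B+\frac1{p_1\tau}\sum_tR_t'O_1U_t .
\end{equation}

\subsection{Estimation with the Banded Case}

Let $k_1$ and $k_2$ be known bounds on the bandwidths, with $1\le k_j\le p_j$. Taking $k_j=p_j$ imposes no restriction. Let $G_1,G_2$ be independent random matrices, where $G_j$ has order $p_j$, independent $\mathcal N(0,1/k_j)$ entries within bandwidth $2k_j$, and zeros elsewhere. Independently, let $\lambda=2^i(N\tau)^{-1/2}$ with probability $2^{-i-1}$, $i\ge0$. Take $\mu$ to be the equal mixture of the laws of
\begin{equation}\label{prior}
\lambda(O_2'G_2)\otimes G_1,\quad \lambda(O_2'\wh B)\otimes G_1,\quad
\lambda G_2\otimes(O_1'G_1),\quad \lambda G_2\otimes(O_1'\wh A).
\end{equation}

\begin{algorithm}[Banded case]\leavevmode
\begin{enumerate}
\item Set $\wh A=0$ and $\wh B=0$. On a first fold of length $\lfloor T/2\rfloor$, build instruments from (\ref{prior}), with $O_j$ replaced by $I$ and $k_j$ by $p_j$. Let $(O_1,O_2)$ maximize $\sum_t\ip{Y_t}{O_1U_tO_2'}$ over pairs of orthogonal matrices.
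\item Put $J=\lceil\log_2L\rceil$. For $j=J,J-1,\dots,1$, take a new fold of length $\lfloor T/(8j^2)\rfloor$, and:
\begin{enumerate}
\item build instruments from (\ref{prior}) and compute (\ref{update});
\item replace $\wh A$ and $\wh B$ by the Frobenius projections of $\wt A$ and $\wt B$ on the matrices with operator norm at most $\kappa^2$ and bandwidth at most $k_1$ and $k_2$, respectively.
\end{enumerate}
\item Return $\wh\Phi$ from (\ref{phi}).
\end{enumerate}
\end{algorithm}

\subsection{Estimation with Sparse Coefficient Matrices}

Suppose now that each row of $A$ and $B$ has at most $s$ nonzero entries, in unknown positions. Let $\mathbf i_b$ be the $b$th coordinate vector of $\mathbb R^N$. Take $\mu$ to be uniform on the $4N^2$ matrices
\begin{equation}\label{prior2}
\pm\tau^{-1/2}v\,\mathbf i_b',\qquad 1\le b\le N,\quad v'\text{ a row of }O_2\otimes I\text{ or of }I\otimes O_1 .
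\end{equation}

\begin{algorithm}[Sparse case]\leavevmode
\begin{enumerate}
\item On a first fold of length $\lfloor T/3\rfloor$, build instruments from (\ref{prior2}) with $O_j$ replaced by $I$. Project each row of $\tau^{-1}\sum_ty_tu_t'$ on the $\ell_1$ ball of radius $\kappa^3$. Find the Kronecker product $B_0\otimes A_0$ nearest to the result in Frobenius norm (Van Loan and Pitsianis, 1993). Let $O_1$ and $O_2$ be orthogonal polar factors of $A_0$ and $B_0$.
\item On a second fold of the same length, build instruments from (\ref{prior2}). Starting from $\wh A=0$ and $\wh B=0$, repeat $\lceil2L\rceil$ times:
\begin{enumerate}
\item compute (\ref{update});
\item obtain $\wh A$ and $\wh B$ by keeping the $s$ entries of largest absolute value in each row of $\wt A$ and $\wt B$.
\end{enumerate}
\item Return the last $\wt A$ and $\wt B$, together with $\wh\Phi$ from (\ref{phi}).
\end{enumerate}
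\end{algorithm}

With interval families, Algorithm 2 consists of singular value decompositions, elementary projections, and at most $T$ convex programs with $N$ variables and $O(N^2)$ terms. The spherical averages can be computed from their power series. Indeed, for a standard Gaussian $z\in\mathbb R^n$,
\[
\int(v'Qv)^d\,dv=\frac{\E(z'Qz)^d}{n(n+2)\cdots(n+2d-2)},
\]
and the $d$th cumulant of $z'Qz$ is $2^{d-1}(d-1)!\tr Q^d$. We do not know an efficient implementation of Algorithm 1, or of Algorithm 2 when the $\cS_j$ contain all subsets.

\section{Theoretical Properties}

\subsection{Regularity Conditions}

Fix $\kappa\ge4$ and $\nu\in[2,\infty]$. All processes are adapted to a filtration $(\F_t)$.

\begin{itemize}
\item[A1.] We have $\kappa^{-1}\le\theta\le\kappa$, $\|A\|_2\le\kappa$, $\|B\|_2\le\kappa$, and $\E\|Y_t\|_F^2\le\kappa N$ for $0\le t\le T$.
\item[A2.] (a) $E_t=H_t+W_t$, where $W_t$ has independent $\mathcal N(0,1)$ entries and is independent of $(\F_{t-1},H_t)$.

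(b) $\E(e_t\mid\F_{t-1})=0$ and $\E(e_te_t'\mid\F_{t-1})\preceq\Sigma$, for an unknown nonrandom $\Sigma$ whose diagonal entries are at most $\kappa$.
\item[A3.] The principal submatrix of $\Sigma$ that belongs to any one row or any one column of $E_t$ has operator norm at most $\nu$.
\item[A4.] (a) Each row of $A$ and $B$ has at most $s$ nonzero entries and $\ell_1$ norm at most $\kappa$.

(b) $\E\{\exp(v'e_t)\mid\F_{t-1}\}\le\exp(v'\Sigma v/2)$ for all $v$, and $P(|Y_{t,ij}|>z)\le2e^{-z^2/(2\kappa)}$ for all $i,j,t$ and $z>0$.
\end{itemize}

Condition A1 says that the dynamics are not confined to a few directions. For a stationary series satisfying A2, its moment bound holds, with a larger $\kappa$, whenever $\|\Phi\|_2$ is bounded by a constant below one. We assume neither stationarity nor mixing.

Condition A2 covers independent $\mathcal N(0,\Sigma)$ innovations for every $\Sigma\succeq I$ with diagonal at most $\kappa$. The unit variance of $W_t$ amounts to scaling the data by a known lower bound on the noise level. The component $H_t$ may be heavy-tailed and conditionally heteroskedastic, and may contain any number of factors of any strength allowed by A2(b).

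Condition A3 only records the strength of the dependence, and is empty when $\nu=\infty$. Neither algorithm uses $\nu$. Condition A4 is needed only for Algorithm 2.

\subsection{Rates of Convergence}

The rates are expressed through
\[
\rho_1(k)=\min\Big\{\frac{\nu k}{p_2T},\ \frac{k}{p_2T}+\frac1{T^2}\Big\},\qquad
\rho_2(k)=\min\Big\{\frac{\nu k}{p_1T},\ \frac{k}{p_1T}+\frac1{T^2}\Big\}.
\]
We begin with the instruments. For a level $x$, let $\Omega$ be the event that $\Pi_t\le e^x$ throughout the fold, and put
\[
\bar U_t=U_t\,1\{\Pi_r\le e^x\text{ for all }r\le t\}.
\]
Thus $\bar U_t$ is $\F_{t-1}$-measurable and equals $U_t$ on $\Omega$. Let $\bar U_{t,S}$ be its submatrix of rows in $S$.

\begin{proposition}\label{p1}
Assume A2(a), $\log N\le T$ and $1\le x\le T$. Let $\mu$ be $\F_{t_0-2}$-measurable, where $t_0$ is the first time of the fold. Then $P(\Omega)\ge1-7e^{-x}$. On $\Omega$, every probability measure $\pi$ satisfies
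\begin{equation}\label{cal}
\int\sum_t\psi_t(K)\,\pi(dK)\le {\rm KL}(\pi\|\mu)+x .
\end{equation}
Moreover, for all $i,j$ and all $S\in\cS_1$,
\begin{equation}\label{spread}
\sum_t\bar U_{t,ij}^2\le CT,\qquad
\sum_t\|\bar U_t\|_2^2\le CT(p_1+p_2),\qquad
\Big\|\sum_t\bar U_{t,S}'\bar U_{t,S}\Big\|_2\le C(p_2+|S|T).
\end{equation}
The analogous bound holds for sets of columns in $\cS_2$.
\end{proposition}

The main result covers all bandwidths.

\begin{theorem}\label{t1}
Assume A1--A3, and let $A$ and $B$ have bandwidths at most $k_1$ and $k_2$, with $1\le k_j\le p_j$. Fix $\alpha\in(0,1)$. If $T\ge C\omega L$, then with probability at least $1-\alpha$, Algorithm 1 satisfies
\begin{equation}\label{rate}
\nF{\wh\Phi-\Phi}^2\le C\{\rho_1(k_1)+\rho_2(k_2)\}
\le C\Big(\frac{k_1}{p_2T}+\frac{k_2}{p_1T}+\frac2{T^2}\Big).
\end{equation}
\end{theorem}

\begin{remark}
(i) If $k_1T\ge p_2$ or $k_2T\ge p_1$, the bound has the order of the number of parameters divided by $NT$, for every $\Sigma$ allowed by A2.

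(ii) Least squares does not have this property, even when $B=I$ is known. Let the rows of $E_t$ be independent $\mathcal N(0,\Sigma_0)$ with $\Sigma_0=I+\mathbf 1\mathbf 1'$. Suppose that row $i$ and all rows in its band have zero coefficients. For fixed dimensions and $T\to\infty$, the martingale central limit theorem gives each least-squares coefficient of row $i$ the asymptotic variance
\[
\frac{\tr\Sigma_0^2}{T(\tr\Sigma_0)^2}=\frac{p_2+3}{4p_2T}.
\]
The squared error of that row is of order $k_1/T$, which exceeds $\rho_1(k_1)$ by a factor of order $p_2$.
\end{remark}

We next turn to unknown supports.

\begin{theorem}\label{t2}
Assume A1--A4 and $T\ge C\omega(sL)^3$. Put $p_-=\min(p_1,p_2)$ and fix $\alpha\in(0,1)$. Algorithm 2 has the following properties.
\begin{itemize}
\item[(a)] With probability at least $1-1/p_-$, we have $\gamma\ge\gamma_0$ and
\[
\|\wt A-A_*\|_{\max}\le C_0\{\rho_1(1)\log p_1\}^{1/2},\qquad
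\|\wt B-B_*\|_{\max}\le C_0\{\rho_2(1)\log p_2\}^{1/2},
\]
where $C_0$ depends only on $\kappa$.
\item[(b)] Suppose that the bandwidths are at most $k_1,k_2\ge1$, with $2k_j+1\le s$. Truncate $\wt A$ and $\wt B$ to these bands and apply (\ref{phi}). Then (\ref{rate}) holds with probability at least $1-\alpha-1/p_-$.
\item[(c)] If $\cS_1$ and $\cS_2$ contain all nonempty subsets, then with probability at least $1-\alpha-1/p_-$,
\begin{equation}\label{srate}
\nF{\wh\Phi-\Phi}^2\le C\Big(\frac{s\log p_1}{p_2T}+\frac{s\log p_2}{p_1T}+\frac1{T^2}\Big).
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}\label{select}
Keep the entries of $\wt A$ whose absolute values exceed the bound in (a), computed with any valid $\nu$, possibly $\infty$. On the event in (a), this selects no zero of $A$. It selects every entry with
\[
|A_{il}|>2C_0\gamma_0^{-1}\{\rho_1(1)\log p_1\}^{1/2}.
\]
So it recovers the support if all nonzero entries are this large. It recovers the bandwidth if one entry on an outermost nonzero diagonal is this large. For $\nu=\infty$ the threshold has order $[\log p_1/\{T\min(T,p_2)\}]^{1/2}$. The same applies to $B$.
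\end{remark}

The last theorem shows that the two rates and this threshold are optimal.

\begin{theorem}\label{t3}
Consider only stationary models with independent Gaussian innovations, and let $T\ge C\omega L$.
\begin{itemize}
\item[(a)] For every estimator and all $1\le k_j\le p_j$, some model satisfying the conditions of Theorem \ref{t1} gives
\[
P\big[\nF{\wh\Phi-\Phi}^2\ge c\{\rho_1(k_1)+\rho_2(k_2)\}\big]\ge1/4 .
\]
\item[(b)] Let $\nu=\infty$, $s^2\le p_-$ and $T\ge C\omega(sL)^3$. For every estimator, some model satisfying A1--A4 makes the loss at least $c$ times the parenthesis in (\ref{srate}), with probability at least $1/4$.
\item[(c)] Let $1\le k\le p_1/8$, and assume A1--A4 with $s=1$. Consider testing that $A$ is diagonal against the alternative that it has exactly one nonzero off-diagonal entry, at distance $k$ from the diagonal and of size at least $c\{\rho_1(1)\log p_1\}^{1/2}$. Every test errs with probability at least $1/4$ under some such model.
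\end{itemize}
If $\Sigma=I$ is known, (a) holds with the rate $k_1/(p_2T)+k_2/(p_1T)$, and (b) holds without the term $T^{-2}$.
\end{theorem}

\section{Conclusion}

Under A1 and A2, and once $T\ge C\omega L$, unknown cross-sectional dependence adds a term of order $T^{-2}$ to the minimax rate of a banded or unrestricted matrix autoregression. The same holds for sparse coefficients under the further conditions of Theorems \ref{t2} and \ref{t3}. No estimate of the innovation covariance is needed. Two questions remain open. One is whether the rates for wide bands and for unknown supports can be attained efficiently. The other is whether the restriction on $s$ relative to $T$ can be removed.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\bigskip
\begin{center}{\large\bf Supplementary Material}\end{center}

We use the following fact several times (Davidson and Szarek, 2001). For an $n\times m$ standard Gaussian matrix, the largest singular value exceeds $\sqrt n+\sqrt m+z$ with probability at most $e^{-z^2/2}$. When $n\ge m$, the smallest falls below $\sqrt n-\sqrt m-z$ with at most the same probability.

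\section{Proof of Proposition \ref{p1}}

\begin{lemma}\label{l1}
Let $w\sim\mathcal N(0,I_N)$ and $y=m+w$, with $m$ fixed. For every matrix $K$,
\[
\E\exp\{w'Ky-\tr K-\|Ky\|_2^2-7\|K\|_F^2\}\le1 .
\]
\end{lemma}

\begin{proof}
We have
\[
-\tfrac12\|w\|_2^2+w'Ky-\|Ky\|_2^2=-\tfrac12\|w-Ky\|_2^2-\tfrac12\|Ky\|_2^2 .
\]
This is a nonpositive quadratic in $w$ with Hessian $-M$, where $M=(I-K)'(I-K)+K'K$. Hence $\E\exp(w'Ky-\|Ky\|_2^2)\le(\det M)^{-1/2}$.

Since $M\succeq I/2$ and $M\succeq K'K$, we have $\|M^{-1}\|_2\le2$ and $\|M^{-1}K'\|_2\le\sqrt2$. The identity $I-M^{-1}=M^{-1}(2K'K-K-K')$ then gives $\|I-M^{-1}\|_F\le7\|K\|_F$. It also gives
\begin{align*}
\log\det M&\ge\tr(I-M^{-1})\ge-2\tr(M^{-1}K)\\
&=-2\tr K+2\tr\{(I-M^{-1})K\}\ge-2\tr K-14\|K\|_F^2 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
Everything that enters $\Pi_{t-1}$ is $\F_{t-2}$-measurable. Given $(\F_{t-2},H_{t-1})$, the vector $y_{t-1}$ is a constant plus $w_{t-1}$.

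Substitute the unobserved candidate $U_t=W_{t-1}$ in (\ref{pot}). Each exponential is then multiplied by a factor whose conditional mean is at most one. For the first term this is Lemma \ref{l1}. For the second, fourth and fifth it follows from $\E\exp(\chi_d^2/4)=2^{d/2}\le e^{d/2}$. For the third, the singular value bound gives
\[
\E\exp(\|W_{t-1}\|_2^2/8)\le2e^{(p_1+p_2)/2}\le e^{p_1+p_2}.
\]
The actual $U_t$ minimizes $\Pi_t$, so $\E(\Pi_t\mid\F_{t-2})\le\Pi_{t-1}$. The initial value is at most $3+2(e-1)<7$. The maximal inequality for nonnegative supermartingales now bounds $P(\Omega^c)$.

Inequality (\ref{cal}) follows from the variational inequality $\int f\,d\pi\le{\rm KL}(\pi\|\mu)+\log\int e^fd\mu$.

For (\ref{spread}), evaluate the potential at the last time before stopping, when each term is at most $e^x$. The first two bounds follow by taking logarithms. A cap $\{v:v'v_0\ge1/2\}$ of the unit sphere in $\mathbb R^n$ has measure at least $3^{-n}$, because $3^n$ such caps cover the sphere. Thus
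\[
\int\exp(v'Qv/4)\,dv\ge3^{-n}\exp(\|Q\|_2/16)\qquad\text{for }Q\succeq0 .
\]
With $Q=\sum_t\bar U_{t,S}'\bar U_{t,S}$, this yields $\|Q\|_2/16\le p_2\log3+|S|(\tau/2+\log p_1)+x$.
\end{proof}

The noise in the update of $A$ is
\[
\Xi=\frac1{p_2\tau}\sum_tE_tO_2\bar U_t' .
\]
Let $\Sigma_i$ be the block of $\Sigma$ for row $i$, and let $\bar u_{t,l}'$ be row $l$ of $\bar U_t$. Then $p_2\tau\,\Xi_{il}$ is a sum of martingale differences, with conditional variances at most
\[
\sigma_{ilt}^2=\bar u_{t,l}'O_2'\Sigma_iO_2\bar u_{t,l}.
\]
Under A4(b) these are also conditional sub-Gaussian variance proxies. For $S\in\cS_1$ and $Q$ as above, (\ref{spread}) gives the deterministic bound
\begin{equation}\label{var}
\sum_{l\in S}\sum_t\sigma_{ilt}^2=\tr(O_2'\Sigma_iO_2Q)
\le\min\{\nu\tr Q,\ \kappa p_2\|Q\|_2\}\le Cp_2^2T^2\rho_1(|S|).
\end{equation}
This is the source of the additive law: the term $p_2$ in (\ref{spread}) is shared by all rows in $S$. Here and below, the statements for $B$ follow by transposing the model.

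\section{Proof of Theorem \ref{t1}}

On a given fold, define
\[
\D(Z,X)=\frac1{N\tau}\sum_t\big\{\ip{ZY_{t-1}X'}{U_t}-\tr Z\,\tr X\big\},
\]
and put
\[
V=1+\frac1{N\tau}\sum_t\|Y_{t-1}\|_F^2,\qquad
\varepsilon_\tau^2=\frac{k_1p_1+k_2p_2}{N\tau}.
\]

\begin{lemma}\label{l2}
Let $\mu$ be given by (\ref{prior}), with $\|\wh B\|_2\le\kappa^2$. On $\Omega$, all $Z$ and $X$ of bandwidths at most $2k_1$ and $2k_2$ satisfy
\begin{align*}
|\D(Z,O_2'X)|&\le C(V+x)\,\varepsilon_\tau\big(\nF Z\,\|X\|_2+\|Z\|_2\,\nF X\big),\\
|\D(Z,O_2'\wh B)|&\le C(V+x)\,\varepsilon_\tau\nF Z .
\end{align*}
\end{lemma}

\begin{proof}
By homogeneity, assume $\|Z\|_2=\|X\|_2=1$. Put $h^2=k_1\|Z\|_F^2+k_2\|X\|_F^2\ge1$. Choose $i$ with $2^i\le h<2^{i+1}$, and set $\lambda=2^i(N\tau)^{-1/2}$. Let $\pi$ be the law of
\[
K=\lambda\{O_2'(X+G_2)\}\otimes(Z+G_1).
\]
It is obtained by selecting one component of $\mu$ and shifting two Gaussian matrices. Therefore ${\rm KL}(\pi\|\mu)\le h^2/2+(i+3)\log2\le Ch^2$.

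Averaging over $G_1$ gives $\E(Z+G_1)'(Z+G_1)\preceq6I$, and likewise for $X+G_2$. By independence of $G_1$ and $G_2$,
\[
\int\|Ky_{t-1}\|_2^2\,d\pi\le36\lambda^2\|Y_{t-1}\|_F^2,\qquad
\int\|K\|_F^2\,d\pi\le36\lambda^2N .
\]
The remaining part of $\psi_t$ is bilinear in the two factors. So (\ref{cal}) gives
\[
\lambda N\tau\,\D(Z,O_2'X)\le C\lambda^2N\tau V+Ch^2+x\le C(V+x)h^2 .
\]
Hence $\D(Z,O_2'X)\le C(V+x)h(N\tau)^{-1/2}\le C(V+x)\varepsilon_\tau(\nF Z+\nF X)$. Replacing $Z$ by $-Z$ proves the first claim.

For the second, repeat the argument with $K=\lambda(O_2'\wh B)\otimes(Z+G_1)$ and $h^2=k_1\|Z\|_F^2$.
\end{proof}

\begin{lemma}\label{l3}
Under the conditions of Theorem \ref{t1}, Step 1 of Algorithm 1 gives $\gamma\ge\gamma_0$ with probability at least $1-\alpha/2$.
\end{lemma}

\begin{proof}
Take $x$ to be a large constant. With probability at least $1-\alpha/4$, the event $\Omega$ holds and $V\le C$. On this event, for orthogonal $Z$ and $X$,
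\begin{equation}\label{pilot}
\frac1{N\tau}\sum_t\ip{Y_t}{ZU_tX'}
=\frac{\ip{X\otimes Z}{\Phi}}N+\theta\,\D(Z'A,X'B)+\frac1{N\tau}\sum_t\ip{E_t}{Z\bar U_tX'} .
\end{equation}
By Lemma \ref{l2} with $k_j=p_j$, the second term is uniformly at most $C(\omega/T)^{1/2}$ in absolute value.

For the third term, split the singular value decomposition of $E_t$ at a level $a$. This gives $E_t=E_t^\flat+E_t^\sharp$, with $\|E_t^\flat\|_2\le a$ and $\|E_t^\sharp\|_*\le\|E_t\|_F^2/a$. Subtract the conditional mean from each part, and call the results $F_t^\flat$ and $F_t^\sharp$. They still sum to $E_t$. Write $p_+=p_1+p_2$.

The contribution of $F_t^\sharp$ is uniformly at most $(N\tau)^{-1}\sum_t\|F_t^\sharp\|_*\|\bar U_t\|_2$. By A2(b), predictability and (\ref{spread}), its mean is at most $C\sqrt{p_+}/a$.

For $F_t^\flat$ we use the matrix Azuma inequality in the following form. If $M_t$ are symmetric $d\times d$ martingale differences with predictable bounds $\|M_t\|_2\le b_t$, and $\sum_tb_t^2\le b^2$ for a constant $b$, then
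\[
P\Big(\Big\|\sum_tM_t\Big\|_2>z\Big)\le2d\,e^{-z^2/(2b^2)} .
\]
This follows from $\E(e^{\lambda M_t}\mid\F_{t-1})\preceq\cosh(\lambda b_t)I$ and the Golden--Thompson inequality, as in Ahlswede and Winter (2002). Rectangular matrices are handled by symmetric dilation. Now
\[
\ip{F_t^\flat}{Z\bar U_tX'}=\vc(Z)'(\bar U_t\otimes F_t^\flat)\vc(X),
\]
where $\|Z\|_F\|X\|_F=\sqrt N$ and $\|\bar U_t\otimes F_t^\flat\|_2\le2a\|\bar U_t\|_2$. So, with probability at least $1-\alpha/8$, this contribution is uniformly at most $Ca\{p_+L/(NT)\}^{1/2}$.

Choose $a=(NT/L)^{1/4}$ and apply Markov's inequality to the first contribution. Since $p_+^2/N=\omega+2$, the last term of (\ref{pilot}) is uniformly at most $C(\omega L/T)^{1/4}$ with probability at least $1-\alpha/4$.

Finally, $\|A\|_*\ge\|A\|_F^2/\|A\|_2\ge p_1/\kappa$, and similarly for $B$. The maximum of the first term on the right of (\ref{pilot}) is therefore $\|\Phi\|_*/N\ge\kappa^{-3}$. It follows that $\gamma\ge\kappa^{-3}-C(\omega L/T)^{1/4}\ge\gamma_0$.
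\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Since $T\ge CL$, the folds fit in the sample, and fold $j$ has length $\tau\ge T/(16j^2)$. The unused time between folds makes $\mu$ measurable as Proposition \ref{p1} requires. Put $\varepsilon^2=\rho_1(k_1)+\rho_2(k_2)$, so that $\varepsilon_\tau\le4j\varepsilon$ on fold $j$.

Let $\Xi^{\rm b}$ be $\Xi$ truncated to bandwidth $k_1$. In each row the band is an interval of length at most $3k_1$, so (\ref{var}) gives $\E\nF{\Xi^{\rm b}}^2\le Cj^4\varepsilon^2$. On fold $j$, take $x=\log(Cj^2)$. By Lemma \ref{l3}, Markov's inequality and a union bound, the following hold together with probability at least $1-\alpha$: $\gamma\ge\gamma_0$, and on every fold $j$,
\[
\Omega\text{ holds},\qquad V\le Cj^2,\qquad\nF{\Xi^{\rm b}}\le Cj^3\varepsilon ,
\]
with the same bound for the noise in the update of $B$. We work on this event.

Let $(\wh A,\wh B)$ be the input to round $j$. Put $D_1=A_*/\gamma-\wh A/\wh\gamma$ and $D_2=B_*-\wh B$. These matrices have operator norm at most $C$ and bandwidths at most $k_1$ and $k_2$. The residual is
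\[
R_t=E_t+D_1Y_{t-1}\wh B'+\gamma^{-1}A_*Y_{t-1}D_2' .
\]
Substituting in (\ref{update}) and using $\ip{O_2}{B_*}=p_2\gamma$, we obtain for every $Z$
\begin{equation}\label{dec}
\frac{\ip{\wt A-A_*}{Z}}{p_1}=\frac{\ip{\Xi}{Z}}{p_1}
+\D(Z'D_1,O_2'\wh B)+\gamma^{-1}\D(Z'A_*,O_2'D_2).
\end{equation}

Take $Z$ to be the new estimate minus $A_*$. The projection is on a convex set that contains $A_*$, so the left side of (\ref{dec}) is at least $\nF Z^2$. Also $\|Z\|_2\le2\kappa^2$, and both $Z'D_1$ and $Z'A_*$ have bandwidth at most $2k_1$. Lemma \ref{l2} therefore gives
\[
\nF Z^2\le Cj^3\varepsilon\,(\nF Z+\nF{D_2}).
\]

Let $\delta_j$ be the value of $\nF{\wh A-A_*}+\nF{\wh B-B_*}$ after round $j$, and let $\delta_{J+1}\le2\kappa$ be its initial value. Adding the inequality for $B$ gives $\delta_j^2\le Cj^3\varepsilon(\delta_j+\delta_{j+1})$. So $\Delta_j=\max(1,\delta_j/\varepsilon)$ satisfies
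\[
\Delta_j\le Cj^3\Delta_{j+1}^{1/2}.
\]
Since $\varepsilon^2\ge1/(NT)$, we have $\Delta_{J+1}\le Ce^{L}$. As $2^J\ge L$,
\[
\Delta_1\le(Ce^L)^{2^{-J}}\prod_{j\ge1}(Cj^3)^{2^{1-j}}\le C .
\]
Finally, $|\wh\gamma-\gamma|\le\delta_1$ and $\min(\wh\gamma,\gamma)\ge\gamma_0$. Hence $\nF{\wh\Phi-\Phi}\le C\delta_1\le C\varepsilon$.
\end{proof}

\section{Proof of Theorem \ref{t2}}

The argument for (a) applies to both choices of the $\cS_j$. Take $x=2L$ on both folds. Except on an event of probability $C/N$, both folds satisfy $\Omega$, and $\max_t\|Y_t\|_{\max}^2\le CL$. Applying (\ref{cal}) to the point masses at the matrices (\ref{prior2}) then gives
\begin{equation}\label{entry}
\Big|\frac1\tau\sum_t(v'u_t)\,y_{t-1,b}-v_b\Big|\le\eta:=\frac{CL}{\sqrt T}
\end{equation}
for all the $v$ and $b$ listed there.

\medskip\noindent\emph{The initial step.}
On the first fold,
\[
\frac1\tau\sum_ty_tu_t'-\Phi=\Phi\Big(\frac1\tau\sum_ty_{t-1}u_t'-I\Big)+\frac1\tau\sum_te_tu_t' .
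\]
The first term has entries at most $\kappa^3\eta$, by (\ref{entry}) and $\|\Phi\|_{\rm row}\le\kappa^3$. By (\ref{spread}) and A4(b), the second has entries at most $C(L/T)^{1/2}$, outside a further event of probability $1/N$.

After projection on the $\ell_1$ ball, the error $d$ of each row satisfies $\|d\|_2^2\le C\eta\|d\|_1\le C\eta$. Passing to the nearest Kronecker product at most doubles the Frobenius error, so $\nF{B_0\otimes A_0-\Phi}\le C\sqrt\eta$. Since $O_2\otimes O_1$ is a polar factor of $B_0\otimes A_0$,
\[
\gamma\ge N^{-1}\|B_0\otimes A_0\|_*-C\sqrt\eta\ge N^{-1}\|\Phi\|_*-2C\sqrt\eta\ge\gamma_0 .
\]

\medskip\noindent\emph{Part (a).}
On the second fold, (\ref{var}) for singletons shows that each $\Xi_{il}$ is sub-Gaussian with variance proxy $C\rho_1(1)$. Thus $\|\Xi\|_{\max}^2\le C\rho_1(1)\log p_1$, except with probability $p_1^{-2}$, and likewise for $B$. The excluded events have total probability at most $1/p_-$. Outside them, both noise matrices have entries at most
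\[
z=C\big[L\max\{\rho_1(1),\rho_2(1)\}\big]^{1/2}\le C(L/T)^{1/2}.
\]

Let $v^{lj}$ be the row of $O_2\otimes I$ that belongs to entry $(l,j)$, written as a column. Expanding (\ref{update}) gives
\[
(\wt A-A_*-\Xi)_{il}=\frac1{p_2}\sum_{j,b}(\Phi-\wh\Phi)_{(i,j),b}
\Big\{\frac1\tau\sum_t(u_t'v^{lj})\,y_{t-1,b}-v^{lj}_b\Big\}.
\]
By (\ref{entry}), $\|\wt A-A_*-\Xi\|_{\max}\le\eta\|\wh\Phi-\Phi\|_{\rm row}$ for every input $(\wh A,\wh B)$.

Suppose that $a$ is $s$-sparse and $\wh a$ keeps the $s$ largest entries of $\wt a$. On the union of the two supports, $\wh a$ is at least as close to $\wt a$ as $a$ is. Hence
\begin{equation}\label{ht}
\|\wh a-a\|_2\le2\max_{|S|\le2s}\|(\wt a-a)_S\|_2,\qquad
\|\wh a-a\|_1\le4s\|\wt a-a\|_{\max}.
\end{equation}

Let $d_m=\|\wh\Phi-\Phi\|_{\rm row}$ after $m$ iterations, so $d_0\le\kappa^3$. If both factors have error at most $\zeta\le1$ in $\|\cdot\|_{\rm row}$, then $|\wh\gamma-\gamma|\le\zeta$ and $\|\wh\Phi-\Phi\|_{\rm row}\le C\zeta$. The condition on $T$ makes $sz$ and $s\eta$ smaller than any prescribed constant. By induction,
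\[
d_{m+1}\le Cs(z+\eta d_m)\le Csz+d_m/2\le\kappa^3 .
\]
As $4^{-L}\le z$, the input to the last iteration has error at most $Csz$.

The ratio of $\rho_1(1)$ to $\rho_2(1)$ lies in $[\omega^{-1},\omega]$. So the last $\wt A$ satisfies
\begin{equation}\label{bias}
\|\wt A-A_*-\Xi\|_{\max}^2\le C\eta^2s^2z^2\le\frac{C\omega s^2L^3}{T}\rho_1(1)\le\frac{\rho_1(1)}s .
\end{equation}
With the bound on $\|\Xi\|_{\max}$, this proves (a).

In (b) and (c) the final factors have error at most one in $\nF\cdot$, by (a). Hence $\nF{\wh\Phi-\Phi}\le C(\nF{\wh A-A_*}+\nF{\wh B-B_*})$, and it suffices to bound the errors of the factors.

\medskip\noindent\emph{Part (b).}
By (\ref{var}), $\E\nF{\Xi^{\rm b}}^2\le C\rho_1(k_1)$. By (\ref{bias}), the remainder contributes at most $\rho_1(1)$ per row to the squared error. Markov's inequality gives the claim.

\medskip\noindent\emph{Part (c).}
Fix a row $i$, and put $q_l=\sum_t\sigma_{ilt}^2$. Inequality (\ref{var}) now holds for every set $S$, so that
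\[
\sum_{l\in S}q_l\le C_1p_2(p_2+|S|T).
\]
Apply this to $S_*=\{l:q_l>2C_1p_2T\}$. Since $C_1p_2|S_*|T\le\frac12\sum_{l\in S_*}q_l$, we get $\sum_{l\in S_*}q_l\le2C_1p_2^2$.

Write $\Xi_{il}=\xi_l^{(1)}+\xi_l^{(2)}$, where $\xi_l^{(1)}$ collects the times $t$ with $\sum_{r\le t}\sigma_{ilr}^2\le2C_1p_2T$. This selection is predictable. So $\xi_l^{(1)}$ is sub-Gaussian with proxy $C/(p_2T)$, while $\xi_l^{(2)}$ receives terms only if $l\in S_*$. Therefore
\[
\E\max_l(\xi_l^{(1)})^2\le\frac{C\log p_1}{p_2T},\qquad
\E\sum_l(\xi_l^{(2)})^2\le\frac{2C_1p_2^2}{p_2^2\tau^2}\le\frac C{T^2}.
\]
By (\ref{ht}) and (\ref{bias}), the squared error of row $i$ is at most
\[
C\Big\{s\max_l(\xi_l^{(1)})^2+\sum_l(\xi_l^{(2)})^2+\rho_1(1)\Big\}.
\]
Averaging over rows and applying Markov's inequality proves (c). \qed

\section{Proof of Theorem \ref{t3}}

By transposition, it is enough to prove each bound for the terms that concern $A$. Take $B=I$, and write $M=\theta A$ and $n=p_2$.

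\medskip\noindent\emph{The models.}
The last $\lceil p_1/2\rceil$ rows are independent stationary autoregressions with coefficient $1/2$ and innovation covariance $I$. Among the other rows we choose disjoint groups, each with $g$ upper and $g$ lower rows. Within a group,
\[
Y_t^{\rm low}=E_t^{\rm low},\qquad Y_t^{\rm up}=DY_{t-1}^{\rm low}+E_t^{\rm up},
\]
where $D$ is $g\times g$ and the innovation rows are independent $\mathcal N(0,\Sigma_0)$. Unused rows are standard white noise. Groups are independent, and each has its own $D$ and $\Sigma_0$. We use two designs.
\begin{itemize}
\item[(I)] $\Sigma_0=I$. In this design we put $r=n$.
\item[(II)] $\Sigma_0=I+\frac n{4r}P$, where $P$ is a uniformly random orthogonal projection of rank $r$, drawn once for the group. Here $m=g(2T+3)$ and $r=\lceil\max(16m,n/\nu)\rceil$.
\end{itemize}
We use (II) if $16m\le n$, and (I) otherwise. In both cases
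\begin{equation}\label{rr}
\frac g{rT}\asymp\max\Big[\frac g{nT},\ \min\Big\{\frac1{T^2},\frac{\nu g}{nT}\Big\}\Big]\asymp\rho_1(g).
\end{equation}

In design (II), $\|\Sigma_0\|_2\le1+\nu/4\le\nu$. A diagonal entry of $P$ exceeds $4r/n$ with probability at most $e^{-r/2}$ (Dasgupta and Gupta, 2003, Lemma 2.2). Since $r\ge T\ge CL$, all innovation variances are at most $2$ with prior probability at least $0.99$.

If this holds and every $\|D\|_2\le1/2$, then $\theta=\nF M\in[8^{-1/2},1/2]$, and A1--A3 and A4(b) are satisfied. Condition A4(a) holds as well if the rows of each $D$ are $s$-sparse with $\ell_1$ norm at most $1/2$.

We also reveal $Y_{-1}^{\rm low}$, which can only help the statistician. Arrange the observed rows of a group as the columns of an $n\times m$ matrix $X$. Then
\[
X=\Sigma_0^{1/2}G(I+\Gamma_D),
\]
where $G$ is standard Gaussian and $\Gamma_D$ is linear in $D$. Moreover,
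\[
\Gamma_D\Gamma_{D_1}=0\ \text{ for all }D,D_1,\qquad
\|\Gamma_D\|_2=\|D\|_2,\qquad
\|\Gamma_D\|_F^2=(T+1)\|D\|_F^2 .
\]
In particular, $\tr\Gamma_D=0$ and $\det(I+\Gamma_D)=1$. Let $P_D$ be the law of $X$, averaged over $\Sigma_0$. Right multiplication by $I+\Gamma_{D_1}$ is a bijection that carries $(P_0,P_D)$ to $(P_{D_1},P_{D_1+D})$.

\begin{lemma}\label{l4}
Let $D$ have a single nonzero entry $\delta$, with $|\delta|\le1/480$, and put $h=\{r(T+1)\}^{1/2}|\delta|$. There is a measure $P^*\le P_D$, of mass at least $0.9$, such that $P^*\le e^{C(h+h^2)}P_0$.
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma_D$, so that $h^2=r\|\Gamma\|_F^2$. It suffices to show that the log likelihood ratio is at most $C(h+h^2)$ with probability at least $0.9$ under the alternative. We may do this in a more informative experiment, because the conclusion is preserved by Markov kernels.

In design (I), the log likelihood ratio is $\tr(G'G\Gamma)+\|G\Gamma\|_F^2/2$. The first term has mean zero and variance at most $2h^2$. The second has mean $h^2/2$. The claim follows from the inequalities of Chebyshev and Markov.

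In design (II), the law of $X$ is invariant under left rotations, so $X'X$ is sufficient. With $a=1+n/(4r)$,
\[
X'X/a=(I+\Gamma)'(V_0+V_1)(I+\Gamma).
\]
Here $aV_0$ and $V_1$ are independent standard Wishart matrices of order $m$, with $n-r$ and $r$ degrees of freedom. We reveal $V_0$.

Put $b=r-m-1$, and let $f(V_1)\propto(\det V_1)^{b/2}e^{-\tr V_1/2}$ be the density of $V_1$. Congruence by $I+\Gamma$ has Jacobian one. Under the alternative, the likelihood ratio at the observation is therefore $f(V_1)/f(V_1+\Delta)$, where
\[
\Delta=\Gamma'V_2+V_2\Gamma+\Gamma'V_2\Gamma,\qquad V_2=V_0+V_1 .
\]

Since $16m\le r\le n$ and $r$ is large, with probability at least $0.95$ we have
\[
\tfrac r4I\preceq V_1\preceq4rI,\qquad\|V_0\|_2\le4n/a\le16r .
\]
On this event, $\|\Delta\|_2\le60r|\delta|\le r/8$ and $\|\Delta\|_F\le60r\|\Gamma\|_F$. The eigenvalues of $V_1^{-1/2}\Delta V_1^{-1/2}$ then lie in $[-1/2,1/2]$, where $\log(1+z)\ge z-z^2$. Hence
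\begin{align*}
\log\frac{f(V_1)}{f(V_1+\Delta)}
&\le\tfrac12\tr\{(I-bV_1^{-1})\Delta\}+Ch^2\\
&\le\tr(V_1\Gamma)+\tr\{(I-bV_1^{-1})V_0\Gamma\}+Ch^2 ,
\end{align*}
where the last step uses $\tr\Gamma=0$.

The first trace has mean zero and variance at most $2h^2$. For the second, we use the inverse Wishart moments (von Rosen, 1988). These are $\E V_1^{-1}=I/b$ and, for symmetric $K$,
\[
\operatorname{Var}\{\tr(V_1^{-1}K)\}=\frac{2(\tr K)^2+2b\|K\|_F^2}{(b+1)b^2(b-2)}\le\frac{C\|K\|_F^2}{r^3}.
\]
Take $K$ to be the symmetric part of $V_0\Gamma$. Given any $V_0$ with $\|V_0\|_2\le16r$, the second trace has mean zero and variance at most $C\|V_0\Gamma\|_F^2/r\le Ch^2$. Chebyshev's inequality completes the proof.
\end{proof}

\noindent\emph{Part (a).}
Take $g=\min(\lceil k_1/2\rceil,\lfloor p_1/8\rfloor)\asymp k_1$, and form as many groups of $2g$ consecutive rows as fit. The bandwidth is at most $2g-1\le k_1$. Give the matrices $D$ independent uniform entries $\pm\delta$, with $\delta^2=c/(rT)$. The number of these entries is of order $p_1g$.

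With probability at least $0.99$, all the $D$ satisfy $\|D\|_2^2\le C(g+L)\delta^2$ (Vershynin, 2018, Theorem 4.4.5). This is at most $1/4$, because $g/r\le\omega$ and $T\ge C\omega L$. So the prior puts mass at least $0.98$ on admissible models.

Apply Lemma \ref{l4} with entry $2\delta$, and take $c$ small. Two laws that differ in one sign then have common mass at least $0.9e^{-0.1}>0.8$. Hence any rule gets each sign wrong with probability at least $0.4$. It follows that it gets at least a tenth of the signs wrong with probability at least $1/3$.

Given $\wh\Phi$, let $\wh M$ be the average of its $p_2$ diagonal blocks, and use the signs of $\wh M$. Since $\Phi=I\otimes M$, on the last event
\[
\nF{\wh\Phi-\Phi}^2\ge\nF{\wh M-M}^2\ge cg\delta^2\ge c\rho_1(k_1),
\]
by (\ref{rr}). As $1/3-0.02>1/4$, some admissible model satisfies the claim. Using design (I) throughout gives the bound for known $\Sigma=I$.

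\medskip\noindent\emph{Part (b).}
The admissible models of part (a) with $k_1=1$ satisfy A4. For $\nu=\infty$ they give the term $T^{-2}$.

For the other term, use design (I) and one group with $g=sq$, where $q=\lfloor p_1/(4s)\rfloor\ge\sqrt{p_1}/8$. Let $D$ be $\delta$ times an $s\times s$ array of $q\times q$ permutation matrices, with $\delta^2=c\log p_1/(nT)$. Its row sums, column sums and operator norm are at most $s\delta\le1/2$, so the model is admissible.

An array is specified by $d=s^2q$ values in $\{1,\dots,q\}$. There are at least $(q/e)^d$ arrays. At most $2^dq^{d/2}$ of them agree with a given array in half or more of these values. Greedy selection therefore yields a family whose log cardinality is at least
\[
d\log\{\sqrt q/(2e)\}\ge c_1d\log p_1 ,
\]
and in which any two matrices $D$ have squared Frobenius distance at least $d\delta^2$. Here $c_1$ is an absolute constant. On the other hand,
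\[
{\rm KL}(P_D\|P_0)=n(T+1)d\delta^2/2\le c\,d\log p_1 .
\]
For small $c$, Fano's inequality shows that any rule misidentifies some member of the family with probability at least $1/2$. The loss is thus at least $d\delta^2/(4p_1)\asymp s\log p_1/(nT)$ with that probability.

\medskip\noindent\emph{Part (c).}
Take $g=1$, and choose $\ell\ge p_1/10$ disjoint pairs of rows of the form $(i,i+k)$. Under the null, every $D$ is zero. Under the alternative, one uniformly chosen pair has $D=\delta$, where
\[
\delta^2=\frac{c\log p_1}{rT}\asymp\rho_1(1)\log p_1 .
\]
The corresponding entry of $A$ is $\delta/\theta\ge\delta$.

For small $c$, Lemma \ref{l4} gives a density $f^*=dP^*/dP_0\le\ell^{1/2}$, whose mean under $P_0$ lies in $[0.9,1]$. The alternative law dominates the measure with density $\bar f=\ell^{-1}\sum_{i\le\ell}f^*(X_i)$ relative to the null. Under the null the groups $X_i$ are independent, so $\operatorname{Var}\bar f\le\ell^{-1/2}$. The two error probabilities of any test therefore sum to at least
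\[
\E\min(1,\bar f)\ge0.9-\ell^{-1/4}\ge0.8 .
\]
Inadmissible covariances have prior mass at most $0.01$ under each hypothesis. Hence some admissible model has error probability at least $1/4$. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. {\it IEEE Trans. Inform. Theory} {\bf 48}, 569--579.

Armstrong, T. B., Weidner, M. and Zeleneev, A. (2023). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Bai, J. (2009). Panel data models with interactive fixed effects. {\it Econometrica} {\bf 77}, 1229--1279.

Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

Chen, R., Xiao, H. and Yang, D. (2021). Autoregressive models for matrix-valued time series. {\it J. Econometrics} {\bf 222}, 539--560.

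Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. {\it Random Structures Algorithms} {\bf 22}, 60--65.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In {\it Handbook of the Geometry of Banach Spaces}, Vol.~1, 317--366. North-Holland.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. In {\it Proc. 35th International Conference on Machine Learning}.

Dou, B., He, J., Tiwari, S. and Yao, Q. (2025). Spatio-temporal autoregressions for high dimensional matrix-valued time series. arXiv:2508.10291.

Hsu, N.-J., Huang, H.-C. and Tsay, R. S. (2021). Matrix autoregressive spatio-temporal models. {\it J. Comput. Graph. Statist.} {\bf 30}, 1143--1155.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. {\it J. Mach. Learn. Res.} {\bf 15}, 2869--2909.

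Jiang, H., Shen, B., Li, Y. and Gao, Z. (2024). Regularized estimation of high-dimensional matrix-variate autoregressive models. arXiv:2410.11320.

Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. {\it Econometrica} {\bf 74}, 967--1012.

Phillips, P. C. B. and Sul, D. (2003). Dynamic panel estimation and homogeneity testing under cross section dependence. {\it Econom. J.} {\bf 6}, 217--259.

Raghavan, P. (1988). Probabilistic construction of deterministic algorithms: approximating packing integer programs. {\it J. Comput. System Sci.} {\bf 37}, 130--143.

Spencer, J. (1977). Balancing games. {\it J. Combin. Theory Ser. B} {\bf 23}, 68--74.

Van Loan, C. F. and Pitsianis, N. (1993). Approximation with Kronecker products. In {\it Linear Algebra for Large Scale and Real-Time Applications}, 293--314. Kluwer.

Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge University Press.

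von Rosen, D. (1988). Moments for the inverted Wishart distribution. {\it Scand. J. Statist.} {\bf 15}, 97--109.

Xu, Y., Sarkar, P., Khare, K. and Michailidis, G. (2026). High-dimensional matrix autoregressions: a unified framework for structured regularization. arXiv:2612.32171.

\endgroup
\end{document}
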